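\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\PP}{\mathcal P}
\newcommand{\re}{\operatorname{Re}}

\title{Characterization of the Exponential and Related Distributions by Independence of Linear Forms with a Switching Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Take two linear forms with constant coefficients in finitely many independent real random variables, and add an independent random term which enters, at each outcome, at most one of them. We find all cases in which the resulting forms are independent. Positivity, symmetry, identical distribution and existence of moments are not assumed. After proportional terms are collected, all variables common to the two forms are normal, with at most two exceptions. Up to a normal summand and a sign, an exception has an exponential, a geometric or a tilted hyperbolic secant distribution, or a lattice distribution whose characteristic function is the reciprocal of a theta function.
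\end{abstract}

\section{Introduction}\label{s1}

By the Darmois--Skitovich theorem, if two linear forms in independent random variables are independent, then every variable present in both forms is normal (see \cite{KLR}). Linnik and Zinger \cite{LZ} began the study of forms with random coefficients, and it has turned out that such forms can single out other laws. Let $\varepsilon_p$ equal $1$ with probability $p\in(0,1)$ and $0$ otherwise, independently of the other variables. Klebanov and Vol'kovich \cite[Theorem 2.1]{KV} proved that, for positive independent identically distributed (i.i.d.) $X$ and $Y$, the forms
\begin{equation}\label{eqKV}
(1-p)X+\varepsilon_pY \quad\text{and}\quad pX+(1-\varepsilon_p)Y
\end{equation}
are independent exactly when $X$ is exponential. Klebanov \cite{K19} proved that, for symmetric i.i.d.\ $X_1,X_2,Y$ and $p=1/2$, the independence of
\begin{equation}\label{eqK}
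\tfrac12(X_1+X_2)+\varepsilon_pY \quad\text{and}\quad \tfrac12(X_1-X_2)+(1-\varepsilon_p)Y
\end{equation}
characterizes the hyperbolic secant law. An analogue of (\ref{eqKV}) with thinning in place of multiplication is given in \cite{K22}.

In both (\ref{eqKV}) and (\ref{eqK}), a random vector $(U,V)$ with $UV=0$ is added to a pair of ordinary linear forms. We call such a vector a \emph{switching term}. An older result has the same structure. Ferguson \cite{F64,F65} and Crawford \cite{C} characterized the exponential and geometric laws of independent $\xi_1,\xi_2$ by the independence of $X=\min(\xi_1,\xi_2)$ and $\xi_1-\xi_2$. There $\xi_1=X+U$ and $\xi_2=X+V$, with one common variable and a non-negative switching term.

With two common variables, the problem leads to a functional equation which is known to have theta function solutions; see Rochberg and Rubel \cite{RR}, Bonk \cite{B} and, in the language of webs, Pirio and Tr\'epreau \cite{PT}. We do not use those results. Our equation has an arbitrary number of factors and is used only near the origin, and we must also decide which of its solutions come from probability laws.

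Our purpose is to solve the problem for any number of common variables, any real coefficients and any switching term, with no assumption on the distributions. Theorem \ref{th1} gives the full list of solutions, and the characterizations by (\ref{eqKV}) and (\ref{eqK}) are special cases of it. The list contains lattice distributions which, as far as we know, have not appeared in this subject before. For i.i.d.\ variables and Bernoulli switching we deduce that the exponential law (up to sign) and the tilted hyperbolic secant law are the only non-degenerate solutions.

\section{Linear forms with a switching term}\label{s2}

We first describe the distributions that appear. For $h\in[0,\infty)$ and $T\in(0,\infty]$ put
\[
\vartheta(z)=\begin{cases}
z, & h=0,\ T=\infty,\\
\sinh(hz/2), & h>0,\ T=\infty,\\
\sin(\pi z/T), & h=0,\ T<\infty,\\
\sinh(hz/2)\prod_{j\ge1}\bigl(1-e^{h(z-jT)}\bigr)\bigl(1-e^{-h(z+jT)}\bigr), & h>0,\ T<\infty.
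\end{cases}
\]
This is an odd entire function. Its zeros are simple and form the group $\Lambda_{h,T}$ generated by $2\pi i/h$ (if $h>0$) and $T$ (if $T<\infty$). Call $\lambda$ \emph{admissible} if $0<\lambda<T$, or if $\lambda<0$ and $T=\infty$. For admissible $\lambda$, let $\PP_{h,T}(\lambda)$ be the law with moment generating function (m.g.f.)
\[ \vartheta(\lambda)/\vartheta(\lambda-z). \]
Let $G(q)$ denote a variable with $\p\{G(q)=j\}=(1-q)q^j$, $j\ge0$. For $\lambda>0$ the four cases give, respectively:
\begin{itemize}
\item the exponential law with mean $1/\lambda$;
\item the law of $h/2+hG(e^{-h\lambda})$;
\item the tilted hyperbolic secant law, with density proportional to $e^{(T/2-\lambda)x}/\cosh(Tx/2)$;
\item the law of $h/2+h\sum_{j\ge0}G(e^{-h(jT+\lambda)})-h\sum_{j\ge1}G(e^{-h(jT-\lambda)})$, with all summands independent.
\end{itemize}
Negative $\lambda$ gives the reflections of the first two laws.

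Let $m_0$ be Lebesgue measure, and for $h>0$ let $m_h$ give mass $h$ to each non-zero point of $h\Z$. For non-negative $m_h$-integrable $g_1,g_2$, let $Q_h(g_1,g_2)$ be the probability law on $\R^2$ proportional to
\[ (g_1m_h)\otimes\delta_0+\delta_0\otimes(g_2m_h)+h\,\delta_{(0,0)}. \]
Put $K(x)=1/(1-e^{-Tx})$ if $T<\infty$, and $K(x)=\mathbf 1_{\{x>0\}}$ if $T=\infty$. Constants are counted as normal variables.

We consider the forms
\begin{equation}\label{forms}
L_1=\sum_{k=1}^nX_k+U,\qquad L_2=\sum_{k=1}^nc_kX_k+V,
\end{equation}
where $n\ge1$ and $c_1,\dots,c_n$ are distinct non-zero real numbers. A \emph{normalization} consists in multiplying the forms by non-zero constants, possibly interchanging them, and then rescaling and renumbering the variables to restore the shape (\ref{forms}). It does not affect independence.

\begin{thm}\label{th1}
Let the real random variables $X_1,\dots,X_n$ and the random vector $(U,V)$ be mutually independent. Suppose that $UV=0$ almost surely (a.s.), and that neither $U$ nor $V$ is a.s.\ zero. The forms (\ref{forms}) are independent if and only if, after a normalization,
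\begin{equation}\label{dec}
X_k\stackrel{d}{=}N_k+Z_k\quad(k=1,\dots,n),\qquad \sum_{k=1}^nc_k\operatorname{Var}N_k=0,
\end{equation}
where $N_k$ is normal and independent of $Z_k$, and one of the following holds.
\begin{enumerate}
\item[\rm(I)] $c_1=1$, $Z_k=0$ for $k\ge2$, and for some $h\ge0$ and $\alpha,\beta>0$
\[ Z_1\sim\PP_{h,\infty}(\alpha+\beta),\qquad (U,V)\sim Q_h\bigl(e^{-\alpha x}\mathbf 1_{\{x>0\}},\,e^{-\beta x}\mathbf 1_{\{x>0\}}\bigr). \]
\item[\rm(II)] $c_1=1$, $c_2=-1$, $Z_k=0$ for $k\ge3$, and for some $h\ge0$, $0<T\le\infty$ and $|\beta|<w<\alpha<T-w$
\[ Z_1\sim\PP_{h,T}(\alpha+\beta),\qquad Z_2\sim\PP_{h,T}(\alpha-\beta),\qquad (U,V)\sim Q_h(g_1,g_2), \]
where
\[ g_1(x)=2e^{-\alpha x}\sinh(wx)K(x),\qquad g_2(x)=e^{-\beta x}\bigl(e^{-wx}K(x)+e^{wx}K(-x)\bigr). \]
\end{enumerate}
\end{thm}

Forms $\sum a_kX_k+U$ and $\sum b_kX_k+V$ with arbitrary real coefficients reduce to (\ref{forms}) by adding up the terms with the same ratio $b_k/a_k$. Terms with $a_kb_k=0$ may be deleted: their characteristic functions cancel from the independence equation near the origin, and the proof of necessity uses the equation only there. The excluded case, in which $U$ or $V$ vanishes a.s., is covered by the Darmois--Skitovich theorem.

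We use two classical facts (see \cite[Chapter 7]{L}).
\begin{enumerate}
\item[(F1)] If the characteristic function of $X$ is analytic near $0$, then $M(z)=\E e^{zX}$ is finite near $0$. Suppose that $M$ extends meromorphically to $\C$, and let $I$ be the largest real interval around $0$ free of poles. Then $\E e^{zX}$ converges and equals $M(z)$ for $\re z\in I$. In particular, this strip contains no poles, and $M\to+\infty$ at each finite end of $I$.
\item[(F2)] (Marcinkiewicz) If $\log M$ is a polynomial near $0$, its degree is at most $2$.
\end{enumerate}
We also need the addition formulas for $\zeta=\vartheta'/\vartheta$ and $W=-\zeta'$:
\begin{align}
\zeta(x)+\zeta(y)&=\vartheta'(0)\frac{\vartheta(x+y)}{\vartheta(x)\vartheta(y)}\qquad\text{if $h=0$ or $T=\infty$},\label{add1}\\
W(y)-W(x)&=\vartheta'(0)^2\,\frac{\vartheta(x+y)\vartheta(x-y)}{\vartheta(x)^2\vartheta(y)^2}\qquad\text{for all $h,T$}.\label{add2}
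\end{align}
They are elementary if $h=0$ or $T=\infty$. Otherwise $\vartheta(z)=\vartheta'(0)e^{cz^2}\sigma(z)$ and $W=\wp-2c$ for a constant $c$, where $\sigma$ and $\wp$ are the Weierstrass functions of $\Lambda_{h,T}$. Then (\ref{add2}) is the standard formula for $\wp(y)-\wp(x)$ \cite[Chapter XX]{WW}.

The analytic part of the proof is the following lemma, in which $u$ and $v$ need not be transforms of probability laws.

\begin{lem}\label{lem}
Let $u,v$ be continuous complex functions on an interval of the imaginary axis around $0$, with $u(0)=v(0)=1$, neither of them constant in any neighborhood of $0$. Let $M_k(z)=\E e^{zX_k}$, and suppose that
\begin{equation}\label{main}
\bigl(u(s)+v(t)-1\bigr)\prod_{k=1}^nM_k(s+c_kt)=u(s)v(t)\prod_{k=1}^nM_k(s)M_k(c_kt)
\end{equation}
for all small imaginary $s,t$. Then the germs of $u,v,M_k$ at $0$ extend meromorphically to $\C$, and some $M_k$ has a pole.

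If $M_1$ has a pole and $c_1=1$, then (\ref{dec}) holds, and
\[ Z_1\sim\PP_{h,T}(\lambda),\qquad v(t)=1-u(\lambda-t) \]
for some $h,T$ and admissible $\lambda$. Moreover, after renumbering $X_2,\dots,X_n$, either
\begin{enumerate}
\item[\rm(a)] $Z_k=0$ for $k\ge2$; $h=0$ or $T=\infty$; and $u$ is a fractional linear function of $\zeta$; or
\item[\rm(b)] $c_2=-1$; $Z_2\sim\PP_{h,T}(\mu)$ with admissible $\mu$; $Z_k=0$ for $k\ge3$; and $u\bigl(\frac{\lambda+\mu}2-x\bigr)$ is a fractional linear function of $W(x)$.
\end{enumerate}
Conversely, these conditions imply (\ref{main}).
\end{lem}

\begin{proof}
We begin with the converse. Call a function \emph{separable} if it is a meromorphic function of $s$ times a meromorphic function of $t$. We have $u(s)+v(t)-1=u(s)-u(\lambda-t)$. In case (a) this is a separable function times $\zeta(s)-\zeta(\lambda-t)$. By (\ref{add1}) it is therefore a separable function times $\vartheta(\lambda-s-t)$. In case (b), since $W$ is even, it is a separable function times $W(\frac{\lambda+\mu}2-s)-W(\frac{\lambda-\mu}2-t)$. By (\ref{add2}) it is therefore a separable function times $\vartheta(\lambda-s-t)\vartheta(\mu-s+t)$.

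On the left side of (\ref{main}) these $\vartheta$-factors are cancelled by the m.g.f.'s of the $Z_k$. The $N_k$ contribute a separable factor because $\sum c_k\operatorname{Var}N_k=0$. So the left side is separable, and it equals $1$ at the origin. Hence it is the product of its restrictions to $t=0$ and $s=0$, which is (\ref{main}).

We prove the direct statement in five steps. The first two use standard devices: smoothing by a test function, and the elimination of unknown functions familiar from the proof of the Darmois--Skitovich theorem.

\smallskip
{\it Step 1. Smoothness.} In Steps 1 and 2 we regard all functions as functions of the real variables $s/i$ and $t/i$, denoted again by $s$ and $t$. Near the origin put $H(s,t)=\log(u(s)+v(t)-1)$ and $\psi_k=\log M_k$. Then
\begin{equation}\label{logeq}
H(s,t)+\sum_k\psi_k(s+c_kt)=A_1(s)+A_2(t)
\end{equation}
with continuous $A_1,A_2$. Since $v$ is not constant, there is a smooth $\chi$, supported in a small interval around $0$, with $\int\chi=0$ and $\int\chi/v\ne0$. The function
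\[ \Phi(z)=\int\chi(t)\log\bigl(z+v(t)-1\bigr)\,dt \]
is holomorphic near $z=1$, and $\Phi'(1)\neq0$. By (\ref{logeq}),
\[ \Phi(u(s))=\text{const}-\sum_k\int\chi(t)\psi_k(s+c_kt)\,dt. \]
The right side is $C^\infty$ because $c_k\ne0$. Hence $u$ is $C^\infty$ near $0$. The same argument applies to $v$, so $H$ is $C^\infty$ near the origin.

Now put $s=x-c_kt$ in (\ref{logeq}) and integrate in $t$ against a smooth function with small support and integral $1$. Since $c_k\neq0$ and $c_l\ne c_k$ for $l\neq k$, all resulting terms other than $\psi_k(x)$ are $C^\infty$ in $x$. Thus $\psi_k$ is $C^\infty$ near $0$.

\smallskip
{\it Step 2. Analyticity.} Let $D_k=\partial_t-c_k\partial_s$. From (\ref{logeq}) we get
\begin{equation}\label{elim}
\partial_s\partial_t\Bigl(\prod_{l\ne k}D_l\Bigr)H=-c_k\prod_{l\ne k}(c_k-c_l)\;\psi_k^{(n+1)}(s+c_kt),
\end{equation}
and therefore $\partial_s\partial_tD_1\cdots D_nH=0$. Fix a small $t_0$ with $v'(t_0)\ne0$, and put $y(s)=1/(u(s)+v(t_0)-1)$. For $j\ge1$ the function $\partial_t^jH(s,t_0)$ is a polynomial in $y(s)$, and for $j=1$ it is $v'(t_0)y(s)$. So at $t=t_0$ the last equation reads
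\[ v'(t_0)\prod_k(-c_k)\;y^{(n+1)}=\text{a polynomial in }y,y',\dots,y^{(n)}. \]
By Cauchy's existence and uniqueness theorems for ordinary differential equations, $y$ is analytic at $0$. Hence so is $u$ and, in the same way, $v$. By (\ref{elim}) all $\psi_k$ are analytic at $0$.

\smallskip
{\it Step 3. Continuation.} Return to the original variables and put $\varphi_k=1/M_k$. Near the origin of $\C^2$, equation (\ref{main}) becomes
\begin{equation}\label{cont}
1-\Bigl(1-\frac1{u(s)}\Bigr)\Bigl(1-\frac1{v(t)}\Bigr)=\prod_l\frac{\varphi_l(s+c_lt)}{\varphi_l(s)\varphi_l(c_lt)}.
\end{equation}
Let $\rho_l$ be the radius of the largest disc centered at $0$ to which $\varphi_l$ extends meromorphically, and let $\rho=\min\rho_l$. Fixing arbitrarily small values of $t$ with $v(t)\ne1$, we see that $u$ is meromorphic in $|s|<\rho$.

Suppose that $\rho<\infty$. Among the indices with $\rho_k=\rho$ choose one with the largest $|c_k|$. Take a small real $\tau$ of the same sign as $c_k$, and substitute $s=(1-c_k\tau)z$, $t=\tau z$. Then (\ref{cont}) expresses $\varphi_k(z)$ rationally through
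\[ u\bigl((1-c_k\tau)z\bigr),\quad \varphi_l\bigl((1-c_k\tau)z\bigr),\quad v(\tau z),\quad \varphi_l(c_l\tau z) \]
and $\varphi_l\bigl((1-(c_k-c_l)\tau)z\bigr)$, $l\ne k$, with denominators equal to $1$ at $z=0$. We have $c_k\tau>0$, and $(c_k-c_l)\tau>0$ whenever $l\neq k$ and $\rho_l=\rho$. So for small $\tau$ all these functions are meromorphic in a disc of radius greater than $\rho$. This contradicts $\rho_k=\rho$. Thus the $\varphi_k$ and $u$ are meromorphic in $\C$, and by (\ref{cont}) so is $v$.

\smallskip
{\it Step 4. Zeros and symmetries.} We now have, on $\C^2$,
\begin{equation}\label{div}
u(s)+v(t)-1=F_1(s)F_2(t)\prod_k\varphi_k(s+c_kt),
\end{equation}
where $F_1,F_2$ are meromorphic and not identically zero. Consider a line $s+c_kt=z$. At all but countably many of its points, $u$, $v$ and all factors on the right except the $k$-th are finite and non-zero. It follows that $\varphi_k$ has no poles, and that $u(s)+v(t)=1$ along the line whenever $\varphi_k(z)=0$.

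Call a complex number \emph{ordinary} if it is neither a value of $u$ at a zero or pole of $F_1$, nor a value of $1-v$ at a zero or pole of $F_2$. All but countably many numbers are ordinary. If $u(s)=1-v(t)$ is ordinary, then (\ref{div}) gives $\varphi_k(s+c_kt)=0$ for some $k$. Such $s,t$ exist by Picard's theorem, so some $M_k$ has a pole.

From now on suppose that $M_1$ has a pole and $c_1=1$. By (F1), $\varphi_1$ has a real zero $\lambda$, and hence $v(t)=1-u(\lambda-t)$. Let $\Gamma$ be the group of invertible affine maps $\gamma$ of $\C$ with $u\circ\gamma=u$. For a zero $z$ of $\varphi_k$ put
\[ \gamma_{k,z}(s')=c_ks'+z-c_k\lambda. \]
With $s'=\lambda-t$, the preceding observations say that every $\gamma_{k,z}$ belongs to $\Gamma$, and that
\begin{equation}\label{fibre}
\text{if $u(s)=u(s')$ is ordinary, then $s=\gamma_{k,z}(s')$ for some $k,z$.}
\end{equation}
By (\ref{fibre}), any $\gamma\in\Gamma$ agrees with one of the countably many $\gamma_{k,z}$ at uncountably many points. So $\Gamma$ consists exactly of the maps $\gamma_{k,z}$.

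If $|c_k|\ne1$, then $\gamma_{k,z}$ or its inverse has an attracting fixed point, which forces $u$ to be constant. Therefore $\varphi_k$ has no zeros unless $c_k=\pm1$. The zeros of $\varphi_1$ form the set $\lambda+\Lambda$, where $\Lambda$ is the discrete group of periods of $u$. There are two possibilities.
\begin{enumerate}
\item[(a)] No other $\varphi_k$ has zeros. Then $\Gamma$ consists of the translations by $\Lambda$.
\item[(b)] Exactly one other $\varphi_k$, say $\varphi_2$, has zeros. Then $c_2=-1$, and these zeros form a coset $\mu+\Lambda$, where $\mu$ can be taken real by (F1). The group $\Gamma$ is generated by the translations by $\Lambda$ and the reflection $s\mapsto\lambda+\mu-s$.
\end{enumerate}

Since $\varphi_1$ is real on $\R$, the group $\Lambda$ is invariant under conjugation. If $\Lambda\cap\R=\{0\}$, then $\omega+\bar\omega=0$ for all $\omega\in\Lambda$, so $\Lambda\subset i\R$. If $\Lambda\cap\R=T\Z$ with $T>0$, we may take $\lambda$ (and $\mu$) in $(0,T)$. By (F1) the strip $\lambda-T<\re z<\lambda$ contains no point of $\lambda+\Lambda$. So the real parts of all periods are multiples of $T$, and $\Lambda=T\Z+(\Lambda\cap i\R)$. In every case $\Lambda=\Lambda_{h,T}$ for some $h,T$, and $\lambda$ and $\mu$ are admissible.

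The function $u$ induces a meromorphic function on the Riemann surface $\C/\Gamma$. It is injective: if two points had the same image, disjoint neighborhoods of them would share an ordinary value, contrary to (\ref{fibre}).

In case (a) it follows that $\C/\Gamma$ is not a torus, so $h=0$ or $T=\infty$. Then $\zeta$ identifies $\C/\Gamma$ with the Riemann sphere minus one or two points. In case (b) the function $W(\frac{\lambda+\mu}2-s)$ identifies $\C/\Gamma$ with the sphere minus at most one point. An injective meromorphic function on the sphere minus finitely many points is fractional linear. This proves the assertions about $u$.

\smallskip
{\it Step 5. The laws of the $X_k$.} Let the $Z_k$ have the laws stated in (a) or (b). By the converse part, (\ref{main}) also holds with their m.g.f.'s in place of the $M_k$. Near $0$ put $r_k(z)=\log M_k(z)-\log\E e^{zZ_k}$. Dividing the two equations gives
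\[ \sum_kr_k(s+c_kt)=\sum_k\bigl(r_k(s)+r_k(c_kt)\bigr). \]
As in (\ref{elim}), with $H=0$, every $r_k$ is a polynomial. If $Z_k=0$, then $r_k''$ is constant by (F2). Also $\sum_kc_kr_k''(s+c_kt)=0$. Hence $r_1''(s+t)$ is constant in case (a), and $r_1''(s+t)-r_2''(s-t)$ is constant in case (b). Since $s+t$ and $s-t$ vary independently, all $r_k''$ are constant.

Thus $r_k(z)=e_kz+d_kz^2/2$ with real $e_k,d_k$, and $\sum c_kd_k=0$. On the imaginary axis $|M_k|\le1$, while $|\vartheta|$ grows at most exponentially along vertical lines. Therefore $d_k\ge0$, which proves (\ref{dec}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $u(s)=\E e^{sU}$ and $v(t)=\E e^{tV}$. Since $UV=0$, we have $e^{sU+tV}=e^{sU}+e^{tV}-1$. So the independence of $L_1$ and $L_2$ is equation (\ref{main}) for all imaginary $s,t$. If all the m.g.f.'s are finite near $0$, it suffices to check it near the origin.

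\smallskip
{\it Transforms of the laws in {\rm(I)} and {\rm(II)}.} For $0<\re z<T$,
\begin{equation}\label{lap}
\zeta(z)=\frac h2+\int_\R e^{-zx}K(x)\,m_h(dx),
\end{equation}
with a principal value at $x=0$ if $h=0$ and $T<\infty$. For $h>0$ this follows by expanding the logarithmic derivative of each factor of $\vartheta$ in a geometric series. For $h=0$ it is the Laplace integral of $1/z$, or of the partial fraction expansion of the cotangent.

For $0<w<T/2$, logarithmic differentiation of (\ref{add2}) in $y$ gives
\begin{equation}\label{eta}
\eta(x):=\zeta(x-w)-\zeta(x+w)=\frac{W'(w)}{W(x)-W(w)}-2\zeta(w).
\end{equation}
So $\eta$ is even, and it is a non-constant fractional linear function of $W$.

In (II) clearly $g_1\geq0$. Also $g_2\geq 0$, because $e^{\beta x}g_2(x)$ equals $e^{-w|x|}$ if $T=\infty$, and $\sinh((T/2-w)x)/\sinh(Tx/2)$ otherwise. For small $s,t$, formula (\ref{lap}) yields
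\begin{align*}
\eta(\alpha-s)&=\int e^{sx}g_1(x)\,m_h(dx),\\
-\eta(\beta-t)&=\zeta(w+\beta-t)+\zeta(w-\beta+t)=h+\int e^{tx}g_2(x)\,m_h(dx).
\end{align*}
In (I) we apply (\ref{lap}) directly, with $T=\infty$. The laws prescribed for $(U,V)$ in (I) and (II) therefore have the joint m.g.f.'s
\begin{equation}\label{joint}
B\bigl[\zeta(\alpha-s)+\zeta(\beta-t)\bigr]\quad\text{and}\quad B\bigl[\eta(\alpha-s)-\eta(\beta-t)\bigr],
\end{equation}
respectively, where $B$ is the normalizing constant.

\smallskip
{\it Sufficiency.} Both functions in (\ref{joint}) vanish on the line $s+t=\alpha+\beta$. So $v(t)=1-u(\lambda-t)$ with $\lambda=\alpha+\beta$. Condition (a) of Lemma \ref{lem} holds in case (I), and condition (b) holds in case (II) with $\mu=\alpha-\beta$. The converse part of the lemma gives (\ref{main}).

\smallskip
{\it Necessity.} Since $U$ and $V$ are not a.s.\ zero, neither $u$ nor $v$ is constant near $0$, and Lemma \ref{lem} applies. Normalize so that $M_1$ has a pole and $c_1=1$. We may assume that $\lambda$, and in case (b) also $\mu$, lies in $(0,T)$. This needs an argument only for $T=\infty$. Changing the signs of both forms reflects all the $X_k$, and in case (b) interchanging the forms replaces $(X_1,X_2)$ by $(X_1,-X_2)$. We make the real poles of $M_1$ and $M_2$ positive in this way and apply the lemma again.

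The function $u$ has a real pole. Otherwise, by (F1), both $u$ and $v(t)=1-u(\lambda-t)$ would be strictly convex on $\R$, which is impossible.

In case (a), let $\alpha$ be a real pole of $u$, and put $\beta=\lambda-\alpha$. Since $\zeta(\alpha-s)$ is a fractional linear function of $\zeta(s)$ with the same pole as $u$,
\[ u(s)=C+B\zeta(\alpha-s),\qquad v(t)=1-C+B\zeta(\beta-t) \]
with real $C$ and real $B\ne0$. If $T<\infty$, then $\zeta$ is a multiple of a cotangent. So $u$ has infinite limits of opposite signs at the two ends of each interval between consecutive real poles, contrary to (F1). Hence $T=\infty$, and $\alpha$ and $\beta$ are the only real poles of $u$ and $v$. By (F1) both have the sign of $B$. Their sum is positive, so both are positive. By (\ref{joint}) we have (I).

In case (b), put $\alpha=(\lambda+\mu)/2$ and $\beta=(\lambda-\mu)/2$, so that
\begin{equation}\label{ineq}
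|\beta|<\alpha<T-|\beta|.
\end{equation}
The function $f(x)=u(\alpha-x)$ is even and $\Lambda_{h,T}$-periodic, and $v(t)=1-f(\beta-t)$. Since $f$ is a fractional linear function of $W$ with a real pole, its poles form the set $\pm w+\Lambda_{h,T}$ for some finite $w\in[0,T/2]$. The real poles divide $\R$ into intervals. By (F1), $f\to+\infty$ at the finite ends of the interval containing $\alpha$, and $f\to-\infty$ at the finite ends of the interval containing $\beta$.

If $w=0$ or $w=T/2$, evenness and periodicity make all one-sided limits of $f$ at real poles equal, a contradiction. So $0<w<T/2$, and $f=C+B\eta$ by (\ref{eta}). If $|\beta|>w$, then by (\ref{ineq}) both $|\beta|$ and $\alpha$ lie in $(w,T-w)$, which is again a contradiction because $f$ is even. Since $\beta$ is not a pole, $|\beta|<w$.

Now $\eta\to-\infty$ at the ends of $(-w,w)$, so $B>0$. Then $\alpha$ lies neither in $(-w,w)$ nor in its translate by $T$. Hence $w<\alpha<T-w$. Finally,
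\[ u(s)+v(t)-1=B\bigl[\eta(\alpha-s)-\eta(\beta-t)\bigr], \]
and by (\ref{joint}) we have (II).
\end{proof}

{\it The theta function laws already occur for very simple forms.} In (II) take $h=1$, $T=4\kappa$, $\alpha=2\kappa$, $w=\kappa$ and $\beta=0$, where $\kappa>0$. Then $g_1=g_2=1/(2\cosh\kappa x)$. Hence
\[ X_1+X_2+\varepsilon_{1/2}Y\quad\text{and}\quad X_1-X_2+(1-\varepsilon_{1/2})Y \]
are independent if $X_1,X_2,Y$ are independent, $X_1,X_2\sim\PP_{1,4\kappa}(2\kappa)$, and $\p\{Y=j\}$ is proportional to $1/\cosh\kappa j$ for $j\in\Z$.

Theorem \ref{th1} allows us to settle two questions suggested by (\ref{eqKV}) and (\ref{eqK}).
\begin{enumerate}
\item[1)] What happens to the characterization by (\ref{eqKV}) if the coefficients are arbitrary, and $X,Y$ are neither positive nor identically distributed?
\item[2)] Which laws of i.i.d.\ variables can make such forms independent if any number of terms is allowed?
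\end{enumerate}

{\it We first answer question 1).} Each form may be divided by its coefficient of $X$, which we assume to be non-zero.

\begin{thm}\label{th2}
Let $X,Y,\varepsilon_p$ be independent, with $X,Y$ real and $\p\{Y\ne0\}>0$. Let $a,b$ be non-zero real numbers. The forms $X+a\varepsilon_pY$ and $X+b(1-\varepsilon_p)Y$ are independent if and only if, for some real $x_0$ and $d\ne0$, one of the following holds.
\begin{enumerate}
\item[\rm(i)] $(1-p)a=pb$, and both $(X-x_0)/d$ and $(1-p)aY/d$ are exponential with mean $1$.
\item[\rm(ii)] $p=1/2$, $a=b$, and for some $q\in(0,1)$ we have $X\stackrel{d}{=}x_0+d\,G(q^2)$ and
\[ \p\{Y=0\}=\frac{1-q}{1+q},\qquad \p\{aY=dj\}=2q^j\,\frac{1-q}{1+q}\quad(j\ge1). \]
\end{enumerate}
\end{thm}

\begin{proof}
Here $n=1$, so only (I) can occur, and $N_1$ is a constant. A normalization keeping $c_1=1$ multiplies both forms by the same number, which we absorb into $d$. Condition (I) is symmetric in the two forms. So it remains to decide when $(a\varepsilon_pY,b(1-\varepsilon_p)Y)$ has the law in (I).

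If $h=0$, this means that $aY$ and $bY$ are exponential with means $1/\alpha$ and $1/\beta$, and that $p/(1-p)=\beta/\alpha$. Then $\beta/\alpha=a/b$ and $1/(\alpha+\beta)=(1-p)/\alpha$, which gives (i).

If $h>0$, the non-zero atoms of $aY$, and those of $bY$, are exactly $h,2h,\dots$. Hence $a=b$, and then $\alpha=\beta$ and $p=1/2$. The masses of $aY$ at $0$ and at $jh$ are in the ratio $1:2q^j$ with $q=e^{-h\alpha}$, which gives (ii).

Conversely, (i) and (ii) give (I) with these parameters.
\end{proof}

{\it We now turn to question 2).}

\begin{thm}\label{th3}
Let $X_1,\dots,X_n,Y$, $n\geq1$, be i.i.d.\ real random variables, not a.s.\ zero and independent of $\varepsilon_p$. Let $a,b,a_k,b_k$ be non-zero real numbers. If the forms
\[ \sum_{k=1}^na_kX_k+a\varepsilon_pY\quad\text{and}\quad\sum_{k=1}^nb_kX_k+b(1-\varepsilon_p)Y \]
are independent, then either
\begin{enumerate}
\item[\rm(i)] $n=1$, $(1-p)ab_1=pba_1$, and $Y$ or $-Y$ is exponential; or
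\item[\rm(ii)] $n\ge2$, $p=1/2$, and $Y$ has a density proportional to $e^{\nu x}/\cosh\kappa x$ for some $|\nu|<\kappa$.
\end{enumerate}
\end{thm}

\begin{proof}
Group the terms by the ratio $b_k/a_k$ and apply Theorem \ref{th1}. The conclusion is invariant under normalization, so we may assume that (I) or (II) holds for the given forms. Let $M$ be the m.g.f.\ of $Y$. Then
\[ u(s)=1-p+pM(as),\qquad v(t)=p+(1-p)M(bt). \]
So $M$ is meromorphic and has a real pole. Thus each group sum has an infinite exponential moment and is not normal. If $J$ is the set of indices in the first group, then
\begin{equation}\label{count}
\prod_{k\in J}M(a_kz)=e^{r(z)}\frac{\vartheta(\alpha+\beta)}{\vartheta(\alpha+\beta-z)}
\end{equation}
with a polynomial $r$. Let $\Delta(R)$ be the number of poles minus the number of zeros of this function in $|z|<R$, counted with multiplicity.

In case (I) there is only one group, and the law of $Y$ was found in the proof of Theorem \ref{th2}. If $h>0$, then $M(az)$ is proportional to $\coth(h(\alpha-z)/2)$. The left side of (\ref{count}) then gives bounded $\Delta(R)$, while the right side gives $\Delta(R)\to\infty$. So $h=0$, and $Y$ or $-Y$ is exponential. For large $R$ the two sides give $\Delta(R)=n$ and $\Delta(R)=1$. Hence $n=1$, and Theorem \ref{th2} gives the relation between the coefficients.

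In case (II) we have $n\ge2$. The intervals of convergence of $u$ and $v$ have lengths $T-2w$ and $2w$. Both are dilations of the interval of convergence of $M$, so $T<\infty$. If $h>0$, then $M$ is elliptic and has equally many zeros and poles in a period parallelogram. The left side of (\ref{count}) then gives $\Delta(R)=O(R)$, while the right side gives growth of order $R^2$. So $h=0$.

The poles of $\eta$ with residue $1$ form the set $w+T\Z$, so $T$ is the least positive period of both $u$ and $v$. Hence $|a|=|b|$, the two lengths are equal, and $w=T/4$. Then
\[ g_1(x)=\frac{e^{(T/2-\alpha)x}}{2\cosh(Tx/4)},\qquad g_2(x)=\frac{e^{-\beta x}}{2\cosh(Tx/4)}. \]
These functions are proportional to the densities of $aY$ and $bY=\pm aY$. Therefore $g_2(x)=g_1(\pm x)$, their integrals are equal, and $p=1/2$.
\end{proof}

For (\ref{eqKV}), Theorems \ref{th2} and \ref{th3} give the theorem of Klebanov and Vol'kovich without the positivity assumption: the only further i.i.d.\ solutions are the reflected exponential laws and the zero variable.

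For (\ref{eqK}), Theorem \ref{th3} shows that all moments are finite. The covariance of the forms is $-p(1-p)(\E Y)^2$, which forces $\nu=0$. So the assumptions of symmetry and $p=1/2$ in \cite{K19} follow from independence, unless $Y=0$ a.s.

A non-zero tilt does occur for other forms. For the density proportional to $e^{-x/2}/\cosh x$, the function $1/M(z)$ is proportional to $\cos(\pi z/2-\pi/4)$. Then $1/(M(z/4)M(-z/4))$ is proportional to $\cos(\pi z/4)$. The formula for a sum of two cosines now shows that
\[ \frac{X_1}2+\frac{X_2-X_3}4+\varepsilon_{1/2}Y\quad\text{and}\quad \frac{X_1}2-\frac{X_2-X_3}4+(1-\varepsilon_{1/2})Y \]
are independent.

\section{Some concluding remarks}\label{s3}

The law of a switching term is a mixture of two product measures. The description of the common variables remains true for every such mixture. This covers, for example, $U=\sum a_j(\varepsilon_p)Y_j$ and $V=\sum b_j(\varepsilon_p)Y_j$ with independent $Y_j$ and $a_j(\varepsilon_p)b_j(\varepsilon_p)=0$ for each $j$.

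\begin{thm}\label{th4}
Let $X_1,\dots,X_n$ and $(U,V)$ be mutually independent, and let the law of $(U,V)$ be a mixture of two product measures. If the forms (\ref{forms}) are independent, then all but at most two of the $X_k$ are normal. The law of each exception is the convolution of a normal law with some $\PP_{h,T}(\lambda)$. If there are two exceptions, they have the same $h$ and $T$, and their coefficients $c_k$ are opposite.
\end{thm}

\begin{proof}
For imaginary $s,t$ write $\E e^{sU+tV}=pu_1(s)v_1(t)+(1-p)u_0(s)v_0(t)$, where $u_j,v_j$ are transforms of probability laws. Near the origin this equals $u_0(s)v_1(t)\bigl(u(s)+v(t)-1\bigr)$, where
\[ u=1-p+p\,u_1/u_0,\qquad v=p+(1-p)\,v_0/v_1. \]
So independence implies (\ref{main}) near the origin. If neither $u$ nor $v$ is constant near $0$, apply Lemma \ref{lem}, after renumbering the variables and rescaling $L_2$. Otherwise $u(s)+v(t)-1=u(s)v(t)$ near the origin, and (\ref{logeq}) holds with $H=0$. The end of Step 1 and (\ref{elim}) show that every $\psi_k$ is a polynomial near $0$. By (F1) and (F2), all $X_k$ are normal.
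\end{proof}

Unlike Theorem \ref{th1}, this statement gives only a necessary condition and does not describe the possible laws of $(U,V)$. We have not treated mixtures of three or more product measures, or random coefficients on the common variables. The question in \cite{KV} about the Marshall--Olkin distribution is also not addressed here.

\end{document}
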